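# Context-Wise Diffusion Scores Can Be Proper and Sample-Efficient Exactly When Counting Is Tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

The score of a masked diffusion model is a family of classifiers, indexed by the visible positions and the position to be predicted. A score estimator is *context-wise* if each classifier is fitted from those positions of the training data alone. It is *proper* if the classifiers are the conditionals of one joint law. Label smoothing yields estimators with both properties, and after tuning they are minimax optimal for sparse distributions. We determine when any such estimator can learn distributions with exponentially large support.

For Markov random fields on $d$ tokens, built from any finite set of local factors over any finite vocabulary, we prove a dichotomy. Either some proper context-wise score has KL risk $\widetilde O(d^3/n)$ from $n$ samples, or all of them have risk $\Omega(d)$ until $n$ is exponential in $d$. The dichotomy is information-theoretic, yet its boundary is exactly the one between polynomial-time and #P-hard partition functions. The hard side includes the Ising model at every finite temperature. In contrast, improper context-wise scores have polynomial sample complexity for every finite set of factors.

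## 1 Introduction

Masked diffusion models reveal the tokens of a sequence in random order, drawing each from a predictor that sees the tokens revealed so far (Austin et al., 2021; Lou et al., 2024; Ou et al., 2025). Estimating their score means solving one classification problem for every target position and every set of visible positions.

Blunda, Farghly, Şimşekli and Durmus (2026) solve each of these problems by label-smoothed counting. They identify the smoothing levels for which the classifiers are the conditionals of a single law. That law is

$$
\hat\mu^{(\gamma)}_0=\frac{n}{n+\gamma}\,\mu^{(n)}_0+\frac{\gamma}{n+\gamma}\,\mathrm{Unif}(\mathcal X_0),\tag{1}
$$

where $\mu_0^{(n)}$ is the empirical distribution. They prove that it is minimax optimal, for a suitable $\gamma$, among distributions supported on $l$ sequences.

This guarantee needs $n\gg l$. Distributions defined by local interactions, such as the Markov chains in their experiments, have few parameters but typically have exponentially large support. On such data, (1) can only return a training sequence or noise. One might hope to repair this with a better classifier, such as back-off, kernel smoothing, logistic regression or a Bayesian predictor. We ask whether *any* choice can succeed if the classifiers are still fitted separately and still form a proper score.

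We answer this question for every finite set of local interactions.

- **Separate fitting is no obstacle.** Improper context-wise scores attain the Yang–Barron risk bound for every class of distributions. In particular, they learn all Markov random fields of bounded arity with risk $\mathrm{poly}(d)\log n/n$ (Theorem 1).

- **Properness creates a dichotomy.** If the factors satisfy an algebraic condition called *balance*, a proper context-wise score has risk $\widetilde O(d^3/n)$ (Theorem 2). Otherwise every such score has risk at least $cd-C\log(2n)$ (Theorem 3). Balance is precisely the known criterion for computing the partition function in polynomial time, although our estimators have unlimited computation.

- **The failure is a form of memorization.** On the hard instances, with overwhelming probability, a generated sequence either has the wrong pair frequencies or is correlated with one particular training sequence (Proposition 1). This persists when hyperparameters are tuned over $e^{o(d)}$ values, and when log-likelihoods may depend on the decoding order by $o(d/\log n)$.

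**Relation to previous work.** Cho and Wu (2026) give minimax bounds for score estimation. Yoon and Chakraborty (2026) obtain rates for uniform diffusion in terms of effective support. The closest result to ours is Lemma 1 of Blunda et al. (2026), which characterizes properness within the label-smoothing family. We allow arbitrary classifiers. It has long been known that separately fitted conditionals can be incompatible (Heckerman et al., 2000). We know of no earlier sample-complexity lower bound caused by requiring them to be compatible.

Balance comes from the complexity of counting (Bulatov and Grohe, 2005; Bulatov, 2013; Dyer and Richerby, 2013; Cai, Chen and Lu, 2016). Our description of balanced laws adapts the frames and vector representations of the last two papers. The upper bounds also use progressive mixtures (Yang and Barron, 1999), collapsibility of maximum likelihood (Asmussen and Edwards, 1983), and bracketing (Wong and Shen, 1995).

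The lower bound draws on three ideas:

- Maximal correlation tensorizes (Witsenhausen, 1975), and nearly linear Boolean functions essentially depend on one coordinate (Friedgut, Kalai and Naor, 2002).
- An influential coordinate can be located by bisection, as in junta testing (Blais, 2009).
- Repeated tests can force local consistency on no-signaling provers, with exponentially small error (Kalai, Raz and Rothblum, 2014).

A proper context-wise score is such a no-signaling strategy. It need not be described by any function of a single data column, so the first two ideas do not apply directly.

**Notation.** Let $\mathcal V=[K]$ and $\mathcal X_0=\mathcal V^d$, and let $\mathcal P(\mathcal I)$ be the set of laws on $\mathcal I$. The sample $S=(X^{(1)},\dots,X^{(n)})\sim\mu_{\rm data}^{\otimes n}$ is viewed as an $n\times d$ array. For $A\subseteq[d]$, $S_A$ consists of its columns in $A$, and $\mu_A$ is the marginal of $\mu$ on $A$. Positive constants $c,C$ may change between lines and never depend on $n$ or $d$.

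## 2 Preliminaries

**Masked diffusion.** The true masked score is a known function of time multiplied by the conditional law of the hidden token (Ou et al., 2025). As in Blunda et al. (2026), we identify a score estimator with a family of classifiers

$$
\psi_{A,i}(\cdot\mid v)\in\mathcal P(\mathcal V),\qquad A\subseteq[d],\quad i\notin A,\quad v\in\mathcal V^A .
$$

In the reverse process, all masked positions are revealed at the same rate. Its terminal law is therefore

$$
\hat\nu=\frac1{d!}\sum_\sigma\nu_\sigma,\qquad
\nu_\sigma(x)=\prod_{j=1}^d\psi_{\sigma_{<j},\sigma_j}\big(x_{\sigma_j}\mid x_{\sigma_{<j}}\big),
$$

where $\sigma$ ranges over the orderings of $[d]$.

**Context-wise and proper scores.** A score is *context-wise* if each $\psi_{A,i}$ depends on $S$ only through $S_{A\cup\{i\}}$. It may depend arbitrarily on $A,i,n,d$ and on the model class.

The *defect* of a score is the least $\Delta\in[0,\infty]$ such that

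$$
\nu_\sigma(x)\le e^{\Delta}\nu_{\sigma'}(x)\qquad\text{for all }S,x,\sigma,\sigma'.
$$

The score is *proper* if $\Delta=0$. Equivalently, its classifiers are the conditionals of $\hat\nu$ on all contexts of positive probability.

An *$N$-tuned* score is selected among $N$ context-wise scores by an arbitrary function of the whole sample. Its defect is the largest defect among the $N$ candidates. For fixed $\gamma$, the score of (1) is proper and context-wise. Taking $\gamma$ to be the number of distinct training sequences, as Blunda et al. do, gives a proper $n$-tuned score.

**Factor models and balance.** A *language* $\Gamma$ is a set of nonnegative functions of finitely many tokens. A *pin* is the indicator of one token. A *factor product* is a finite product of members of $\Gamma$ and pins, each applied to some of the variables. Repetitions are allowed, and the empty product is $1$. Our model class is

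$$
\mathcal P_d(\Gamma)=\{\mu\in\mathcal P(\mathcal X_0):\ \mu\text{ is proportional to a factor product}\}.
$$

Thus the types of interaction are known and their locations are not. Pins make the class closed under conditioning on tokens.

Let $\langle\Gamma\rangle$ be the set of functions obtained from factor products by summing out variables and multiplying by a positive constant. A nonnegative matrix is *block-rank-one* if any two of its columns are linearly dependent or have disjoint supports. Equivalently, up to permutations and zero rows and columns, it is block diagonal with positive blocks of rank one.

**Definition 1.** A language $\Gamma$ is *balanced* if every function of two tokens in $\langle\Gamma\rangle$ is a block-rank-one matrix.

Linear equations over a finite field are balanced. So are equality constraints with arbitrary weights on single tokens. The Ising interaction $\left(\begin{smallmatrix}e^\beta&1\\1&e^\beta\end{smallmatrix}\right)$ is unbalanced for every $\beta\ne0$. The hard-core and 3-coloring constraints are also unbalanced.

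Cai, Chen and Lu (2016) prove that, for a finite language with rational values, summing a given factor product over all assignments takes polynomial time if the language is balanced and is #P-hard otherwise. Appendix A checks that Definition 1 agrees with their definition. Our proofs do not use their theorem.

## 3 Statistical rates for masked diffusion

### 3.1 Proper scores and projective estimators

Call a density estimator $S\mapsto\hat\mu$ *projective* if $\hat\mu_A$ depends only on $S_A$, for every $A\subseteq[d]$.

**Lemma 1.** *A density estimator is the terminal law of a proper context-wise score if and only if it is projective.*

Projective estimators need not memorize. The product of the empirical marginals is projective, and so is the uniform law on the affine span of a binary sample. Both can generate exponentially many new sequences with the correct distribution. Our task is to find how far these examples extend.

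### 3.2 Upper bounds

We first drop properness. The following lemma turns any joint model of the sample into separately fitted classifiers.

**Lemma 2.** *For every positive law $W$ on $(n+1)\times d$ arrays, there is a context-wise score such that, for every $\mu_{\rm data}$,*

$$
\mathbb E_S\,\mathrm{KL}(\mu_{\rm data}\mid\hat\nu)\le\frac{\mathrm{KL}\big(\mu_{\rm data}^{\otimes(n+1)}\mid W\big)}{n+1}.
$$

This is the bound of Yang and Barron for unrestricted estimators. Fitting the classifiers separately costs no factor of $d$.

**Theorem 1 (Improper scores).** *Suppose that all members of $\Gamma$ have arity at most $h$, where $h\ge1$. Some context-wise score satisfies*

$$
\sup_{\mu_{\rm data}\in\mathcal P_d(\Gamma)}\mathbb E_S\,\mathrm{KL}(\mu_{\rm data}\mid\hat\nu)\le\frac{(Kd)^h\log(n+2)}{n+1}.
$$

To obtain a proper score, we enlarge the model until maximum likelihood becomes projective. Throughout, real powers follow the convention $0^s=0$.

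**Lemma 3.** *Every balanced language is contained in a balanced language $\mathcal C=\langle\mathcal C\rangle$ that is closed under pointwise limits and real powers. The maximum likelihood estimator $\hat q$ over $\mathcal C\cap\mathcal P(\mathcal X_0)$ exists, is unique, and is projective.*

We then smooth $\hat q$ in the same way that (1) smooths the empirical law:

$$
\hat\mu=\frac n{n+1}\,\hat q+\frac1{n+1}\,\mathrm{Unif}(\mathcal X_0).\tag{2}
$$

**Theorem 2 (Balanced languages).** *If $\Gamma$ is balanced, the score of (2) is proper and context-wise. For a constant $C$ depending only on $K$,*

$$
\sup_{\mu_{\rm data}\in\mathcal P_d(\Gamma)}\mathbb E_S\,\mathrm{KL}(\mu_{\rm data}\mid\hat\nu)\le C\,\frac{d\,(d+\log n)^2}{n}.
$$

### 3.3 Lower bounds and the dichotomy

The hard instances need only contain many weakly dependent pairs of tokens. For $D\subseteq\mathcal V$, call a sequence $(\theta_L)$ of laws on $D^2$ *fading* if:

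- each $\theta_L$ has two equal marginals and is not a product law;
- $\theta_L$ converges to a product law that is positive on $D^2$.

Fix a pair law $\theta$ with both marginals equal to $\pi$, a tolerance $\eta$, and disjoint pairs of positions $(i_j,i'_j)_{j\le r}$. A sequence $x$ is *faithful* if

$$
\Big|\frac1r\sum_{j\le r}\mathbf 1\{x_{i_j}=a,\ x_{i'_j}=b\}-\theta(a,b)\Big|\le\eta\qquad\text{for all }a,b\in\mathcal V.\tag{3}
$$

It is *novel* if

$$
\Big|\frac1r\sum_{j\le r}\mathbf 1\{x_{i_j}=a,\ X^{(k)}_{i_j}=b\}-\pi(a)\pi(b)\Big|\le\eta\qquad\text{for all }a,b\in\mathcal V,\ k\in[n].\tag{4}
$$

**Proposition 1 (Faithful or novel, but not both).** *Every fading sequence has a member $\theta$, with associated constants $\eta,c,C,Q>0$, for which the following holds.*

*Let $1\le r\le d/Q$. Suppose that $\mu\in\mathcal P(\mathcal X_0)$ has $r$ disjoint pairs of positions whose joint law is pointwise at most $e^{1/(n+1)}\theta^{\otimes r}$. Obtain $\mu_{\rm data}$ by permuting the positions of $\mu$ uniformly at random, moving the pairs along with them. Then, with probabilities taken over the permutation, the sample and the draw:*

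1. *A fresh draw from $\mu_{\rm data}$ is faithful and novel with probability at least $1-Cne^{-cr}$.*
2. *For every context-wise score of defect $\Delta$, a draw from $\hat\nu$ is faithful and novel with probability at most $(2n)^{C(1+\Delta)}e^{-cr}$.*

The proof feeds artificial data columns to the estimator. By projectivity, this does not disturb its behavior on the real columns. Reproducing the maximal correlation of $\theta$ forces a statistic of the output to be additive across every split of the training rows. That statistic takes finitely many values, so each set of rows has either negligible or substantial influence on it. The gap between these two cases lets us bisect down to one influential row without accumulating error. That row violates (4).

Every unbalanced language produces a fading sequence, which gives our main lower bound.

**Theorem 3 (Unbalanced languages).** *If $\Gamma$ is not balanced, there are $c,C>0$ depending only on $\Gamma$ such that, for all $n,d$, every $N$-tuned score of defect $\Delta$ satisfies*

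$$
\sup_{\mu_{\rm data}\in\mathcal P_d(\Gamma)}\mathbb E_S\,\mathrm{KL}(\mu_{\rm data}\mid\hat\nu)\ \ge\ cd-C(1+\Delta)\log(2n)-\log N,
$$

$$
\sup_{\mu_{\rm data}\in\mathcal P_d(\Gamma)}\mathbb E_S\,\mathrm{TV}(\mu_{\rm data},\hat\nu)\ \ge\ 1-N(2n)^{C(1+\Delta)}e^{-cd}.
$$

The hard laws are products of blocks of constant size. Both bounds hold on average over a fixed prior, so they also cover randomized estimators.

**Corollary 1 (Dichotomy).** *Let $\Gamma$ be finite. Let $n^\star(d)$ be the least sample size at which some proper context-wise score has worst-case KL risk at most $1$ on $\mathcal P_d(\Gamma)$. Then*

$$
n^\star(d)=\begin{cases}O(d^3)&\text{if }\Gamma\text{ is balanced},\\ e^{\Theta(d)}&\text{otherwise.}\end{cases}
$$

*Without properness, polynomially many samples suffice in both cases.*

The obstruction also appears for stationary Markov chains, including chains with forbidden transitions.

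**Corollary 2 (Markov chains).** *Let $P$ be an irreducible aperiodic transition matrix on $\mathcal V$, no power of which has rank one. Consider the laws obtained by permuting the positions of its stationary chain of length $d$. On this class, every context-wise score of defect $\Delta$ has worst-case KL risk at least*

$$
\frac{cd}{\log(2nd)}-C(1+\Delta)\log(2n),
$$

*where $c,C$ depend only on $P$. Some context-wise score has risk at most $\log(2\cdot d!)/(n+1)$.*

If the fitting rule treats all positions symmetrically, its risk is the same for every permutation. The lower bound then holds for the chain in its natural order.

## 4 Statistical rates for other diffusions

Uniform diffusion has no contexts, but projectivity still makes sense for it. Let $P_{0,t}$ be any forward kernel on $\mathcal X_0$ that acts independently on the tokens.

**Corollary 3.** *Let $\hat\mu$ be projective. Run the reverse process with the exact score of $\hat\mu$, starting from $P_{0,T}\hat\mu$ and stopping at noise time $t_0\ge0$. If $(\hat\mu,t_0)$ is selected among $N$ candidates, the output law obeys the bounds of Theorem 3 with $\Delta=0$. For the estimator (2) and $t_0=0$, it obeys the bound of Theorem 2.*

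In particular, combining the regularization (1) with uniform noise and early stopping does not avoid the exponential sample size.

## 5 Conclusion

We considered three properties of a masked score: separate fitting, properness, and polynomial sample complexity. Any two can be achieved for every finite language. The estimator (1) has the first two. The score of Theorem 1 has the first and third, and the exact score of its terminal law has the last two. All three can be achieved exactly when the language is balanced.

The results have three limits.

- Networks that share trained weights across contexts are constrained only through the term $\log N$. It says that escaping the bound with a proper score takes $\Omega(d)$ shared bits.
- The defect is a worst-case quantity over samples and sequences. We do not claim that an accurate score must be far from proper on typical inputs.
- The upper bounds are statistical. We make no claim about the running time of the estimators.

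## Appendix A Background on balanced languages

Let $F$ be a nonzero function of several tokens, with support $R$. Write $a\sim_i^F b$ if, for some $v\in\mathcal V^{i-1}$, both $(v,a)$ and $(v,b)$ are prefixes of elements of $R$.

**Lemma 4.** *Let $\Gamma$ be balanced and let $F\in\langle\Gamma\rangle$ be nonzero.*

(a) *The relation $\sim_i^F$ is an equivalence on the tokens occurring at position $i$. The tokens extending any prefix of $R$ of length $i-1$ form exactly one class. Moreover,*

$$
\frac{F(x)}{\sum_{x'}F(x')}=\mathbf 1_R(x)\prod_iw_i(x_i),
$$

*where $w_i:\mathcal V\to[0,1]$ sums to one on each class.*

(b) *For every split of the variables into two groups, $F$ is a block-rank-one matrix.*

*Proof.* (a) Let $M$ be the marginal of $F$ on the first $i$ variables, with columns indexed by $x_i$. Then $G=M^\top M$ belongs to $\langle\Gamma\rangle$.

Suppose that columns $a,b$ of $M$ overlap and are linearly independent. Then $G_{ab}>0$ and $G_{aa}G_{bb}>G_{ab}^2$, so $G$ is not block-rank-one. This contradicts balance. Hence $M$ is block-rank-one. The classes are the column sets of its blocks, and $w_i$ is the normalized row of each block. The chain rule gives the product formula.

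We record a consequence.

(∗) *If two nonempty sets of sequences are nested, and in both of them every prefix is extended by exactly one class of the same relations, then the sets are equal.*

Indeed, nested classes coincide, so the sets of prefixes agree by induction on their length.

(b) Write $F(u,v)$ with the row variables first, and suppose that rows $u,u'$ overlap. Consider $F'(u,u',v)=F(u,v)F(u',v)$ as a function of all three groups. It belongs to $\langle\Gamma\rangle$.

At each variable of $v$, the functions $F'$ and $F$ have the same relation. One inclusion is immediate, and the other follows by taking the first two groups equal. By (∗), row $(u,u')$ of $F'$ has the same support as row $u$ of $F$, and also as row $u'$. By (a), rows $u$ and $u'$ are proportional on this common support. ∎

Cai, Chen and Lu define balance as property (b) for functions built without pins. So Definition 1 implies their condition. Conversely, take a function of two tokens built with pins, and move the pinned variables into the row index. The function becomes a submatrix of a pin-free matrix, possibly with some rows and columns set to zero. These operations preserve block rank one, so the definitions agree.

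## Appendix B Proofs of Section 3

### B.1 Proofs of Sections 3.1 and 3.2

*Proof of Lemma 1.* Suppose the score is proper and context-wise. We can compute $\hat\nu_A$ from an ordering that starts with $A$, and this uses only $S_A$.

Conversely, let $\hat\mu$ be projective. Set $\psi_{A,i}(a\mid v)=\hat\mu_{A\cup\{i\}}(v,a)/\hat\mu_A(v)$, and use the uniform law when the denominator vanishes. This score is context-wise, and $\nu_\sigma=\hat\mu$ for every $\sigma$. ∎

*Proof of Lemma 2.* Fix $A,i,v$ and $s\in[n+1]$. Insert a new row in place $s$ among the training rows, with entries $v$ on $A$. In the resulting array $Z$, the columns in $A$ are known, and so are the first $s-1$ entries of column $i$. Define

$$
\psi^{(s)}_{A,i}(a\mid v)=W\big(Z_{s,i}=a\ \big|\ Z_{\cdot,A},\ Z_{<s,i}\big),\qquad
\psi_{A,i}=\frac1{n+1}\sum_{s}\psi^{(s)}_{A,i}.
$$

This score is context-wise.

Let $X\sim\mu_{\rm data}$ be independent of $S$. Inserting $X$ in any place gives an array $Z\sim\mu_{\rm data}^{\otimes(n+1)}$. By Jensen's inequality,

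$$
\mathbb E[-\log\nu_\sigma(X)]\le\frac1{n+1}\,\mathbb E\sum_{j=1}^d\sum_{s=1}^{n+1}-\log W\big(Z_{s,\sigma_j}\mid Z_{\cdot,\sigma_{<j}},Z_{<s,\sigma_j}\big)=\frac{\mathbb E[-\log W(Z)]}{n+1}.
$$

The equality is the chain rule for $W$, read column by column. Subtract the entropy of $\mu_{\rm data}$, and average over $\sigma$ using convexity of KL. ∎

*Proof of Theorem 1.* Classify arrays by the number of rows showing each pattern in $\mathcal V^h$ at each tuple of positions in $[d]^h$. There are at most $(n+2)^{(Kd)^h}$ classes. Let $W$ choose a nonempty class uniformly, and then an array uniformly within it.

For $\mu\in\mathcal P_d(\Gamma)$, the law $\mu^{\otimes(n+1)}$ is constant on each class. Hence $\mu^{\otimes(n+1)}\le(n+2)^{(Kd)^h}W$. Apply Lemma 2. ∎

*Proof of Lemma 3.* Each factor product uses finitely many factors, so the union of a chain of balanced languages is balanced. By Zorn's lemma there is a maximal balanced $\mathcal C\supseteq\Gamma$. Maximality gives $\mathcal C=\langle\mathcal C\rangle$.

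A nonnegative matrix with columns $M_a$ is block-rank-one exactly when

$$
\langle M_a,M_b\rangle\big(\|M_a\|^2\|M_b\|^2-\langle M_a,M_b\rangle^2\big)=0\quad\text{for all }a,b.\tag{5}
$$

These identities pass to limits. Adding a limit of members of $\mathcal C$ therefore preserves balance, so $\mathcal C$ contains that limit.

Next let $F\in\mathcal C$, and consider a matrix built from $\mathcal C$ and $F^s$. The left side of (5) is a finite sum $\sum_j\alpha_j\lambda_j^s$ with distinct $\lambda_j>0$. It vanishes for all positive integers $s$, so all $\alpha_j$ vanish by the Vandermonde determinant. Thus (5) holds for all real $s$, and maximality gives $F^s\in\mathcal C$.

For $A\subseteq[d]$, the set $\mathcal C\cap\mathcal P(\mathcal V^A)$ is compact and contains the uniform law. So the likelihood $\mathcal L$ of $S_A$ attains a positive maximum on it. If $q\ne q'$ were two maximizers, then $\sqrt{qq'}\in\mathcal C$ would have the same likelihood and mass less than one. Normalizing it would increase the likelihood. Hence there is a unique maximizer $q^A$.

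Let $\hat q=q^{[d]}$. The function

$$
x\mapsto q^A(x_A)\,\hat q(x)\,\hat q_A(x_A)^{-1}
$$

belongs to $\mathcal C$ and has mass in $(0,1]$. After normalization, its likelihood is at least $\mathcal L(q^A)\mathcal L(\hat q)/\mathcal L(\hat q_A)$. Optimality of $\hat q$ gives $\mathcal L(\hat q_A)\ge\mathcal L(q^A)$. Since $\hat q_A\in\mathcal C$, we conclude that $\hat q_A=q^A$, which depends only on $S_A$. ∎

*Proof of Theorem 2.* The estimator (2) is projective by Lemma 3. By Lemma 1, its score is proper and context-wise, and $\hat\nu=\hat\mu$.

*Counting supports.* Supports of members of $\mathcal C$ on $\mathcal X_0$ are closed under intersection. If $R\subsetneq R'$ are nonempty supports, then by (∗) the set $\{(i,a,b):a\sim_ib\}$ is strictly larger for $R'$. So chains of nonempty supports have length at most $K^2d$.

Adding points one at a time, we see that each support is the smallest support containing some $K^2d$ or fewer sequences. There are therefore at most $K^{K^2d^2}$ nonempty supports.

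*Envelopes.* In Lemma 4(a), round each $w_i(a)$ up to a multiple of $1/(Kdn)$. This bounds each law in $\mathcal C\cap\mathcal P(\mathcal X_0)$ by a function $G$ of mass at most $(1+\frac1{dn})^d\le e^{1/n}$. The number $N_0$ of these envelopes satisfies $\log N_0\le Cd(d+\log n)$.

*Hellinger risk.* Write $\mu=\mu_{\rm data}$ and $a(G)=\sum_x\sqrt{G(x)\mu(x)}$. Let $\hat G$ be the envelope of $\hat q$. Since $\prod_k\hat G(X^{(k)})\ge\prod_k\mu(X^{(k)})$,

$$
\mathbb E\,a(\hat G)^{-n}\le\sum_{G:\,a(G)>0}a(G)^{-n}\,\mathbb E\prod_k\sqrt{\frac{G(X^{(k)})}{\mu(X^{(k)})}}\le N_0.
$$

Jensen's inequality gives $\mathbb E[-\log a(\hat G)]\le(\log N_0)/n$. We also have

$$
\big\|\sqrt{\hat G}-\sqrt\mu\big\|_2^2\le e^{1/n}-1-2\log a(\hat G),\qquad
\big\|\sqrt{\hat G}-\sqrt{\hat\mu}\big\|_2^2\le\|\hat G-\hat\mu\|_1\le\frac4n.
$$

Hence $\mathbb E\|\sqrt{\hat\mu}-\sqrt\mu\|_2^2\le Cd(d+\log n)/n$.

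*KL risk.* For $u\ge0$ we have $u\log u-u+1\le(2+\log_+u)(\sqrt u-1)^2$. Since $\mu/\hat\mu\le(n+1)K^d$, this gives

$$
\mathrm{KL}(\mu\mid\hat\mu)\le\big(2+\log((n+1)K^d)\big)\,\big\|\sqrt{\hat\mu}-\sqrt\mu\big\|_2^2.
$$

Taking expectations completes the proof. ∎

### B.2 A coupling for weakly dependent pairs

Let $U_1,U_2$ be independent random signs, and let $(U_1',U_2')$ be a random rearrangement of them. Each side consists of independent variables, yet every cross pair has correlation $1/2$. The next lemma gives an almost equally tight coupling for some member of any fading sequence.

**Lemma 5.** *Let $(\theta_L)$ be fading on $D^2$. There are $p,g\in(0,1]$ such that the following holds for every $\varepsilon\in(0,1)$. Some member $\theta$, with marginal $\pi\ge p$ on $D$, admits functions $f,\tilde f$ of mean $0$ and variance $1$ under $\pi$, and an integer $m\ge2$, such that:*

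(i) *every nonzero value of $|f(a)-f(b)-f(a')+f(b')|$ is at least $g$;*

(ii) *the correlation $\rho=\sum_{a,b}\theta(a,b)f(a)\tilde f(b)$ satisfies $m\rho\ge1-\varepsilon$;*

(iii) *there is a coupling of $U,U'\sim\pi^{\otimes m}$ with $(U_i,U'_j)\sim\theta$ for all $i,j\in[m]$.*

*Proof.* Let $\pi_L\to\pi_\infty$ be the marginals. Let $\rho_L$ be the maximal correlation of $\theta_L$, attained by standardized functions $f_L,\tilde f_L$. Then $0<\rho_L\to0$. Set

$$
\Sigma_L=\mathrm{diag}(\pi_L)-\pi_L\pi_L^\top,\qquad H_L=(\theta_L-\pi_L\pi_L^\top)/\rho_L .
$$

By the definition of $\rho_L$, the matrix $\left(\begin{smallmatrix}\Sigma_L&H_L\\H_L^\top&\Sigma_L\end{smallmatrix}\right)$ is positive semidefinite. Pass to a subsequence along which $\Sigma_L,H_L,f_L,\tilde f_L$ converge to $\Sigma,H,\phi,\tilde\phi$. Then $\phi^\top H\tilde\phi=1$.

Put $p=\frac12\min\pi_\infty$. Choose $g\in(0,1]$ to be at most half the least nonzero value of $|\phi(a)-\phi(b)-\phi(a')+\phi(b')|$. Neither constant depends on $\varepsilon$.

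Let $f$ be $\phi$ standardized under $\pi_L$, let $\tilde f=\tilde f_L$, and let $m=\lfloor(1-\varepsilon/2)/\rho_L\rfloor$. Since $\rho/\rho_L\to1$, we have $\pi_L\ge p$, $m\ge2$, (i) and (ii) for large $L$.

For (iii), we mix two couplings.

*First coupling.* Take a centered Gaussian pair with covariances $\Sigma,\Sigma$ and cross-covariance $H$. For $U\sim\pi_L^{\otimes m}$, let $\xi=m^{-1/2}\sum_i(\delta_{U_i}-\pi_L)\in\mathbb R^D$. By the central limit theorem and convergence of second moments, $\xi$ converges to $\mathcal N(0,\Sigma)$ in the quadratic Wasserstein distance.

Gluing optimal couplings to the Gaussian pair gives a coupling of $U,U'$ for which $\tilde H_L:=\mathbb E[\xi\xi'^\top]\to H$. Now permute the entries of $U$ and of $U'$ independently and uniformly. Every cross pair then has law $\pi_L\pi_L^\top+\tilde H_L/m$.

*Second coupling.* The matrix

$$
R_L=\frac{m\rho_LH_L-(1-\varepsilon/2)\tilde H_L}{\varepsilon/2}
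$$

has zero row and column sums and tends to zero. So for large $L$, $\pi_L\pi_L^\top+R_L$ is a law with both marginals $\pi_L$. Draw the pairs $(U_i,U_i')$ independently from it, and permute each side as before. Every cross pair has law $\pi_L\pi_L^\top+R_L/m$.

Mix the two couplings with weights $1-\varepsilon/2$ and $\varepsilon/2$. Both sides still have law $\pi_L^{\otimes m}$, and every cross pair has law exactly $\pi_L\pi_L^\top+\rho_LH_L=\theta_L$. ∎

### B.3 Proof of Proposition 1

Take $p,g$ from Lemma 5 and apply the lemma with

$$
\varepsilon=g^2p^4/640 .
$$

This fixes $\theta,\pi,f,\tilde f,m,\rho$. Extend $f$ and $\tilde f$ to $\mathcal V$ without enlarging their ranges, and set $Q=4m^2+33$.

The tolerance $\eta$ will be chosen small in terms of these data. The constants in $O(\eta)$ depend only on these data, and $\approx$ denotes equality up to $O(\eta)$.

For the first assertion, consider the training rows and the fresh row at the $2r$ selected positions. Their joint law is at most $e$ times $\theta^{\otimes r(n+1)}$. Under the latter law, each average in (3) and (4) consists of independent terms with the stated mean. Hoeffding's inequality bounds the failure probability by $2eK^2(n+1)e^{-2\eta^2r}$.

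We turn to the second assertion. We may assume that $\Lambda:=e^\Delta$ is finite.

**Step 1: feeding columns to the estimator.** A *column* is an element of $\mathcal V^n$. Given at most $d$ columns, place them at distinct uniformly random positions. Then use the score to reveal those positions in uniformly random order. Since the score is context-wise, no other training data are needed.

Let $o(y)$ be the token generated at the position of column $y$, and write $f[y]=f(o(y))$. Columns are labeled, so equal columns may receive different tokens. An *experiment* applies this procedure to a random family of columns. It has two properties.

- **(S)** Permuting the columns permutes the outputs, in law.
- **(N)** Consider an event about a subfamily of the columns and their outputs. Removing all other columns changes its probability by a factor between $\Lambda^{-1}$ and $\Lambda$.

Property (S) holds by construction. For (N), fix the columns and their positions, and complete them arbitrarily to a sample. Whether or not the other columns are included, the law of the subfamily's outputs is a marginal of an average of laws $\nu_\sigma$ for that sample. Any two such averages are within a factor $\Lambda$ pointwise.

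**Step 2: batches.** A *batch* consists of $r$ independent copies of a random tuple of columns. A *statistic* is a function of one tuple and its outputs. We write $\hat{\mathbb E}$ for its average over the batch, and $\hat{\mathbb P}$ for the frequency of an event.

**Lemma 6.** *In any experiment, each of the following statements fails with probability at most $2\Lambda\exp(-\eta^2r/8b^2)$.*

(a) *Take two disjoint, independent batches with the same law, and a statistic bounded by $b$. Its two averages differ by at most $\eta$.*

(b) *Suppose each tuple of a batch consists of two disjoint groups of columns that are conditionally independent given a label $z$ determined by the columns. Let $\chi\in\{0,1\}$ be a statistic of the first group, and let $\chi'$ be a statistic of the second with $|\chi'|\le b$. For a fixed label value $a$, with the convention $0/0=0$,*

$$
\Big|\hat{\mathbb E}[\mathbf 1_{z=a}\chi\chi']-\frac{\hat{\mathbb E}[\mathbf 1_{z=a}\chi]}{\hat{\mathbb E}[\mathbf 1_{z=a}]}\,\hat{\mathbb E}[\mathbf 1_{z=a}\chi']\Big|\le\eta .
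$$

*Proof.* Remove all other columns, at the cost of a factor $\Lambda$.

(a) By (S), swapping the $j$th tuples of the two batches, together with their outputs, preserves the joint law. We may therefore multiply the $r$ differences by independent random signs. Hoeffding's inequality for these signs gives the bound.

(b) Condition on the labels. By (S), the joint law is preserved if the second groups and their outputs are permuted among the tuples with label $a$. Apply a uniformly random such permutation. The sum of $\mathbf 1_{z=a}\chi\chi'$ becomes a sum of at most $r$ draws without replacement from the values of $\chi'$ with that label. Apply Hoeffding's inequality for sampling without replacement (Hoeffding, 1963, Section 6). ∎

Every experiment below contains a *data batch* of pairs with law $\theta^{\otimes n}$. Let $\mathcal F$ be the event that its outputs satisfy (3) and (4).

For $B\subseteq[n]$, a *$B$-pair* $(y,y')$ is formed by drawing $y\sim\pi^{\otimes n}$ and resampling its entries in $B$ to obtain $y'$. For each set $B$ that we use, the experiment contains a *reference batch* of $B$-pairs. It defines the random quantities

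$$
\delta(B)=\hat{\mathbb P}\big(f[y]\ne f[y']\big),\qquad V(B)=\tfrac12\hat{\mathbb E}\big(f[y]-f[y']\big)^2 .
$$

Lemma 5(i) gives $V(B)\ge g^2\delta(B)/2$.

All batches that we add are independent of one another and of the data batch. Selecting fixed members of each tuple of a batch gives another batch, to which Lemma 6 applies.

Say that a statement holds *reliably* if the probability that $\mathcal F$ occurs and the statement fails is at most $C\Lambda e^{-cr}$. We will combine only boundedly many such statements within one experiment. For each batch selected as above, the following hold reliably.

- **(R1)** Single columns with law $\pi^{\otimes n}$ have output frequencies $\approx\pi$. Thus $f$ and $\tilde f$ have average $\approx0$ and mean square $\approx1$.
- **(R2)** Pairs of independent such columns have output frequencies $\approx\pi\otimes\pi$.
- **(R3)** Pairs with law $\theta^{\otimes n}$ have $\hat{\mathbb E}\,f[y]\tilde f[y']\approx\rho$.
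- **(R4)** $B$-pairs have $\hat{\mathbb P}(f[y]\ne f[y'])\approx\delta(B)$ and $\hat{\mathbb E}\,f[y]f[y']\approx1-V(B)$.

Statements (R1) and (R3) follow from (3) and Lemma 6(a), by comparison with the data batch. Statement (R2) follows from (R1) and Lemma 6(b) with a constant label. Statement (R4) follows from (R1) and comparison with the reference batch.

**Step 3: additivity across a split of the rows.** We show that, reliably,

$$
V(B)+V(B^c)\le1+4\varepsilon+O(\eta).\tag{6}
$$

Draw $n$ independent copies of the coupling in Lemma 5(iii), one per row. This gives columns $U_1,\dots,U_m$ and $U'_1,\dots,U'_m$. Let $y_{ij}$ equal $U_i$ on $B$ and $U_j$ on $B^c$, and define $y'_{ij}$ from $U'$ in the same way. Add a batch of these $2m^2$ columns, and put

$$
Y=\frac1{m^2}\sum_{i,j}f[y_{ij}],\qquad Y'=\frac1{m^2}\sum_{i,j}\tilde f[y'_{ij}].
$$

Every pair $(y_{ij},y'_{i'j'})$ has law $\theta^{\otimes n}$, so $\hat{\mathbb E}\,YY'\approx\rho$.

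Two distinct columns $y_{ij},y_{i'j'}$ form a $B$-pair if $j=j'$ and a $B^c$-pair if $i=i'$. Otherwise they are independent. With $s=2-V(B)-V(B^c)$, it follows that

$$
\hat{\mathbb E}\,Y^2\approx\frac{1+(m-1)s}{m^2}.
$$

The variable $Y'$ is the average of its averages along the $m$ cyclic diagonals. Each diagonal consists of independent columns, so Jensen's inequality gives $\hat{\mathbb E}\,Y'^2\le1/m+O(\eta)$.

Now use $2YY'\le Y^2+Y'^2$ and $m\rho\ge1-\varepsilon$:

$$
2m(1-\varepsilon)\le1+(m-1)s+m+O(\eta).
$$

Since $m\ge2$, this gives $s\ge1-4\varepsilon-O(\eta)$, which is (6).

**Step 4: a gap in the influences.** We show that, reliably,

$$
\delta(B)\notin[\,p^2/5,\ p^2/2\,].\tag{7}
$$

Draw independent $u_1,u_2,u_3\sim\pi^{\otimes B}$ and $w_1,w_2,w_3\sim\pi^{\otimes B^c}$. Add a batch of the nine columns $(u_i,w_j)$, and write $f_{ij}=f[(u_i,w_j)]$. For $i,j\in\{1,2\}$, expanding the square and using (6) gives

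$$
\hat{\mathbb E}\,(f_{ij}-f_{3j}-f_{i3}+f_{33})^2\approx4\big(V(B)+V(B^c)-1\big)\le16\varepsilon+O(\eta).
$$

By Lemma 5(i), all four of these expressions vanish outside a fraction $64\varepsilon/g^2+O(\eta)=p^4/10+O(\eta)$ of the batch. When they vanish, every row of the array $(f_{ij})$ is a translate of its third row.

Consider the events

$$
E_0=\{f_{11}\ne f_{21}\},\qquad E_1=\{f_{32}=\max f,\ f_{33}=\min f\}.
$$

A row containing both extreme values has no nonzero translate within the range of $f$. So on $E_0\cap E_1$ the four expressions cannot all vanish. Therefore

$$
\hat{\mathbb P}(E_0\cap E_1)\le p^4/10+O(\eta).
$$

The two events concern independent groups of columns. By Lemma 6(b), $\hat{\mathbb P}(E_0\cap E_1)\approx\hat{\mathbb P}(E_0)\hat{\mathbb P}(E_1)$. By (R4), $\hat{\mathbb P}(E_0)\approx\delta(B)$. By (R2) and (R4),

$$
\hat{\mathbb P}(E_1)\ge\hat{\mathbb P}(f_{32}=\max f,\ f_{13}=\min f)-\hat{\mathbb P}(f_{13}\ne f_{33})\ge p^2-\delta(B)-O(\eta).
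$$

We obtain

$$
\delta(B)\big(p^2-\delta(B)\big)\le p^4/10+O(\eta).
$$

On the interval in (7), the left side is at least $4p^4/25$. This proves (7) for small $\eta$.

**Step 5: heavy sets.** Call $B$ *heavy* if $\delta(B)>p^2/2$. For small $\eta$, each of the following three statements holds reliably.

*The set $[n]$ is heavy.* An $[n]$-pair consists of independent columns, and $f$ is not constant on $D$. So (R2) gives $\delta([n])\ge2p^2-O(\eta)$.

*If $B=B_1\sqcup B_2$ is heavy, then $B_1$ or $B_2$ is heavy.* Add a batch of triples, formed by resampling a column first on $B_1$ and then on $B_2$. By (R4),

$$
\delta(B)\le\delta(B_1)+\delta(B_2)+O(\eta).
$$

So one of the parts has $\delta\ge p^2/5$. By (7), that part is heavy.

*A singleton $\{k\}$ is not heavy.* The two columns of a $\{k\}^c$-pair are conditionally independent given their common entry $z$ in row $k$. Novelty (4) and Lemma 6(a) give

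$$
\hat{\mathbb E}\big[\mathbf 1_{z=a}f[y']\big]\approx\pi(a)\sum_b\pi(b)f(b)=0\qquad\text{for every }a\in D.
$$

Apply Lemma 6(b) with $\chi=\mathbf 1\{o(y)=b\}$ and $\chi'=f[y']$. Multiplying by $f(b)$ and summing over $a$ and $b$ gives $\hat{\mathbb E}\,f[y]f[y']\approx0$. Hence $V(\{k\}^c)\approx1$. By (6),

$$
V(\{k\})\le4\varepsilon+O(\eta)<g^2p^2/4,
$$

and so $\delta(\{k\})<p^2/2$.

**Step 6: bisection.** There is no room for all the reference batches in one experiment. We use (N) to pass from one experiment to the next.

Let $P_B$ be the probability that $\mathcal F$ occurs and $B$ is heavy, in the experiment containing only the data batch and the reference batch of $B$.

Given a split $B=B_1\sqcup B_2$, add the batches needed for the second statement of Step 5. The experiment then contains the data batch, at most five reference batches, two batches from each of Steps 3 and 4, and the triples. This is at most $(4m^2+33)r\le d$ columns.

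Adding these batches costs a factor $\Lambda$. Removing everything except the data batch and the reference batch of $B_1$ or $B_2$ costs another factor $\Lambda$. With $\zeta=C\Lambda^2e^{-cr}$, we get

$$
P_B\le\Lambda^2(P_{B_1}+P_{B_2})+\zeta .
$$

The third statement of Step 5 gives $P_{\{k\}}\le\zeta$ in the same way. Splitting each set into nearly equal halves, induction gives

$$
P_{[n]}\le(3\Lambda^2)^{\lceil\log_2n\rceil}\zeta .
$$

By the first statement of Step 5, in the experiment with the data batch alone,

$$
\mathbb P(\mathcal F)\le\Lambda P_{[n]}+\zeta\le(2n)^{C(1+\Delta)}e^{-cr}.
$$

Finally, running the masked sampler on randomly permuted data is exactly the experiment with all $d$ columns of a sample from $\mu$. Keeping only the $2r$ selected columns costs a factor $\Lambda$. Replacing their law by that of the data batch costs a factor $e$. Enlarging $C$ absorbs both factors. ∎

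### B.4 Proofs of Theorem 3 and Corollaries 1 and 2

*From Proposition 1 to risk bounds.* Let $\mathbb P_0$ and $\mathbb P_1$ be the joint laws of the permutation, the sample, and a sequence drawn from $\mu_{\rm data}$ or $\hat\nu$ respectively. Let $\mathcal F$ be the event that this sequence is faithful and novel.

For an $N$-tuned score, $\hat\nu$ is at most the sum of the $N$ candidate laws. Hence $\mathbb P_1(\mathcal F)\le N(2n)^{C(1+\Delta)}e^{-cr}$. The average TV risk is at least $\mathbb P_0(\mathcal F)-\mathbb P_1(\mathcal F)$. By data processing, the average KL risk satisfies

$$
\mathrm{KL}(\mathbb P_0\mid\mathbb P_1)\ge\mathbb P_0(\mathcal F)\log\frac1{\mathbb P_1(\mathcal F)}-\log2 .
$$

If $\mathbb P_0(\mathcal F)<1/2$, then $r\le C\log(2n)$, and the KL bound below is trivial. After adjusting constants, we therefore have in all cases

$$
\mathbb E\,\mathrm{KL}\ge cr-C(1+\Delta)\log(2n)-\log N,\qquad
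\mathbb E\,\mathrm{TV}\ge1-N(2n)^{C(1+\Delta)}e^{-cr}.\tag{8}
$$

These bounds also hold trivially when $r=0$.

*Proof of Theorem 3.* Some matrix $M\in\langle\Gamma\rangle$ has two columns $a_0,a_1$ that overlap and are linearly independent. Put $G=M^\top M\in\langle\Gamma\rangle$. Let $D$ be the connected component of $a_0$ in the graph of positive entries of $G$.

The set $D$ contains $a_1$. The restriction of $G$ to $D$ is symmetric and irreducible, has positive diagonal, and has rank at least two.

Using a pin, the function $u(a)=(G^K)_{a,a_0}$ belongs to $\langle\Gamma\rangle$, where powers of $G$ are matrix powers. It is positive exactly on $D$. Define

$$
\theta_L(a,b)\propto u(a)\,(G^L)_{a,b}\,u(b).
$$

These laws belong to $\langle\Gamma\rangle$, are symmetric, and have rank at least two. By the Perron–Frobenius theorem, they converge to a positive product law on $D^2$. So they form a fading sequence.

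The member $\theta$ chosen by Proposition 1 is a marginal of some law in $\mathcal P_b(\Gamma)$, for a constant $b$. Let $\mu$ consist of $r=\lfloor d/\max\{b,Q\}\rfloor$ independent copies of that law, with the remaining tokens uniform. Every permutation of $\mu$ belongs to $\mathcal P_d(\Gamma)$, so (8) proves the theorem. ∎

*Proof of Corollary 1.* Combine Theorems 1–3. The upper bound $e^{O(d)}$ for proper scores follows from Corollary 1 of Blunda et al. (2026). With $l=K^d$ and $\gamma=1$, it bounds the risk of (1) by $O(K^dd\log K/n)$. ∎

*Proof of Corollary 2.* Let $\pi$ be the stationary law. The sequence $\theta_L(a,b)=\pi(a)P^L(a,b)$ is fading. Fix the index $L$ chosen by Proposition 1.

By geometric ergodicity, there is $1\le J\le C\log(2nd)$ such that

$$
P^J(a,b)\le e^{1/((n+1)d)}\pi(b)\qquad\text{for all }a,b.
$$

Select $r=\lfloor d/\max\{Q,L+J\}\rfloor$ pairs of positions, with distance $L$ within each pair and distance $J$ between consecutive pairs. By the Markov property, their joint law is at most $e^{1/(n+1)}\theta_L^{\otimes r}$. Now (8) gives the lower bound.

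For the upper bound, apply Lemma 2. Let $W$ give weight $1/2$ to the uniform law on arrays, and weight $1/(2\cdot d!)$ to the $(n+1)$-fold product of each permuted chain. ∎

## Appendix C Proof of Section 4

*Proof of Corollary 3.* The output law is $P_{0,t_0}\hat\mu$. Since the kernel acts independently on tokens, the marginal of this law on $A$ depends only on $\hat\mu_A$. So each candidate output is projective. By Lemma 1, it is the terminal law of a proper context-wise score, and Theorem 3 applies. When $t_0=0$, the output law is $\hat\mu$, so Theorem 2 applies to (2). ∎
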